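# A short proof of the corrected Sun–Liu estimate for an accelerated proximal augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Liu stated an $\mathcal O(1/t^2)$ estimate for their proximal augmented Lagrangian method with indefinite proximal regularization (PALM-IPR). Its proximal matrices are $\theta_k^2(D_k-(1-\alpha)A^\top A)$ with $D_k\succeq0$. We give a short, self-contained proof of this estimate, with the same constants and parameter ranges. We assume that a KKT point exists, that the subproblems have minimizers, and that $D_{k+1}\preceq D_k$. The last condition is absent from the original statement, but it is what justifies the summation in the original proof. For arbitrary $D_k\succeq0$ our argument gives the estimate with one explicit extra term, and a two-dimensional example shows that this term cannot be deleted.

**MSC:** 90C25; 90C30

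**Keywords:** augmented Lagrangian method; indefinite proximal term; convex programming; convergence rate

## 1 Introduction

Let $f:\mathcal R^n\to\mathcal R\cup\{+\infty\}$ be closed, proper and convex, and let $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$. This paper concerns the problem

$$\min\{f(x)\mid Ax=b,\ x\in\mathcal R^n\}.\tag{1}$$

One instance, to which we return in Section 4, is the compressive sensing model

$$\min\Big\{\|x\|_1+\frac1{2\mu}\|x\|^2\ \Big|\ Ax=b\Big\},\qquad\mu>0.\tag{2}$$

The augmented Lagrangian method (ALM) of Hestenes [1] and Powell [2] alternates a penalized minimization in $x$ with an update of the multiplier. Rockafellar [3] added a proximal term to the minimization. He, Ma and Yuan [4] showed that this term may be indefinite, and the threshold $(2+\gamma)/4$ used below comes from their work. For semidefinite proximal terms, Lu et al. [5] and Xu [6] obtained $\mathcal O(1/t^2)$ rates by increasing the penalty parameter. Sun and Liu [7] combined the two features in PALM-IPR. Their main result, [7, Theorem 3.1], is an explicit $\mathcal O(1/t^2)$ bound on an augmented Lagrangian gap.

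Simpler analyses of related methods have appeared since. Sabach and Teboulle [8] treated many Lagrangian schemes at once, Lu and Yang [9] gave a four-line proof of ergodic rates in a fixed metric, and Zhang, Song, Pang and Yang [10] allowed general growth of the penalty. These arguments use semidefinite metrics. They discard the squared length of the last step, which is not permitted in an indefinite metric.

The closest later analysis known to us is that of Zhang, Xia and Li [11, Section 3.1]. Within a prediction-correction framework, it covers semidefinite proximal terms for convex $f$ and indefinite linearizing terms for strongly convex $f$. Both [7] and [11] first apply the three-point identity in the indefinite metric, then split the three resulting squares and estimate the part that has the wrong sign.

In this paper we avoid that expansion and its repair. After moving a KKT point to the origin, we compare the minimizer of the subproblem with its own scalar multiples. The previous primal iterate then occurs in a single inner product, which one Cauchy–Schwarz estimate removes. The averaged iterate of PALM-IPR enters only at the end, through Jensen's inequality.

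The individual tools are known. Weighted summation followed by Jensen's inequality is the usual ergodic argument; see [8, Section 4.3], [10] and [11]. The quantity that telescopes is the one in [7, 11]. Inequality (5) below is used in [11, (3.41)] for successive differences in a linearized ADMM. Our contribution is the shorter route obtained by applying it directly to the errors.

One correction to [7] is unavoidable. As printed, its Theorem 3.1 allows arbitrary semidefinite matrices $D_k$, and in that generality it is false. We prove a bound for all such sequences, assuming a KKT point and solvable subproblems. It gives exactly the printed inequality whenever the $D_k$ are nonincreasing.

Section 2 fixes notation. Section 3 recalls the method and proves the bound. Section 4 contains the counterexample, and Section 5 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For any symmetric matrix $G$, we put $\|x\|_G^2=\langle x,Gx\rangle$. The notation $G\succeq0$ means that $G$ is symmetric and positive semidefinite.

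**Definition 2.1** A KKT point of Problem (1) is a pair $(x^*,\lambda^*)$ with

$$-A^\top\lambda^*\in\partial f(x^*),\qquad Ax^*=b.\tag{3}$$

We assume that a KKT point exists and fix one. As in [5, 7], accuracy is measured by

$$\Phi(x)=f(x)-f(x^*)+\langle A^\top\lambda^*,x-x^*\rangle+\frac c2\|Ax-b\|^2,\tag{4}$$

where $c>0$ is specified in Section 3. The function $\Phi$ is convex, and it is nonnegative by (3).

We shall use the following form of the Cauchy–Schwarz inequality. If $P,N\succeq0$, then

$$2\langle y,(P-N)z\rangle\le\|y\|_{P+N}^2+\|z\|_{P+N}^2,\qquad y,z\in\mathcal R^n.\tag{5}$$

Indeed, the right side minus the left side equals $\|y-z\|_P^2+\|y+z\|_N^2$.

## 3 PALM-IPR and its convergence rate

The penalty parameters of the method are

$$\beta_0=1,\qquad\beta_{k+1}=\tfrac12+\sqrt{\beta_k^2+\tfrac14}.\tag{6}$$

With $\theta_k=1/\beta_k$, this is the recursion $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$ of [7]. Setting $\beta_{-1}=0$, we read off from (6) that

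$$\beta_k^2-\beta_{k-1}^2=\beta_k,\qquad\beta_k\ge\frac{k+2}2\qquad(k\ge0).\tag{7}$$

**Algorithm 3.1** (PALM-IPR [7]) Choose $\gamma\in(0,2)$, $x^0,z^0\in\mathcal R^n$ and $\lambda^0\in\mathcal R^m$. For $k=0,1,\dots$, compute

$$z^{k+1}\in\arg\min_x\Big\{f(x)+\langle\lambda^k,Ax-b\rangle+\frac{\beta_k}2\|Ax-b\|^2+\frac{\beta_k}2\|x-z^k\|_{G_k}^2\Big\},\tag{8}$$

$$x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1},\tag{9}$$

$$\lambda^{k+1}=\lambda^k+\gamma\beta_k(Az^{k+1}-b).\tag{10}$$

The objective in (8) differs from that in [7] only by a constant. As there, the minimum is understood to be attained, and any minimizer may be taken. We omit the stopping test, which only truncates the sequence.

**Assumption 3.1** For some $\alpha\in(\frac{2+\gamma}4,1)$ and all $k\ge0$,

$$G_k=\theta_k^2\big(D_k-(1-\alpha)A^\top A\big),\qquad D_k\succeq0.$$

We abbreviate

$$\delta=1-\alpha>0,\qquad c=4\alpha-2-\gamma=2-\gamma-4\delta>0,\qquad M_k=D_k+\delta A^\top A\succeq0.$$

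**Remark 3.1** (Choice of origin) Replace $x^k,z^k,\lambda^k$ by $x^k-x^*,\ z^k-x^*,\ \lambda^k-\lambda^*$, replace $b$ by $0$, and replace $f$ by

$$x\mapsto f(x^*+x)-f(x^*)+\langle\lambda^*,Ax\rangle.$$

The objective in (8) is translated and changed by a constant, while (9), (10) and the values of $\Phi$ at the iterates are preserved. In the proofs we may therefore suppose that

$$x^*=0,\quad\lambda^*=0,\quad b=0,\quad f(0)=0,\quad\Phi(x)=f(x)+\frac c2\|Ax\|^2.\tag{11}$$

**Lemma 3.1** *Under Assumption 3.1 and the normalization (11), for every $k\ge0$,*

$$2\beta_k\Phi(z^{k+1})\le\|z^k\|_{M_k}^2-\|z^{k+1}\|_{M_k}^2+\frac1\gamma\big(\|\lambda^k\|^2-\|\lambda^{k+1}\|^2\big).\tag{12}$$

*Proof* Write $z=z^{k+1}$, $\beta=\beta_k$ and $H=\beta^2G_k=D_k-\delta A^\top A$. For $0\le s\le1$, convexity gives $f(sz)\le sf(z)$. Hence the polynomial

$$\varphi(s)=2s\beta f(z)+2s\beta\langle\lambda^k,Az\rangle+s^2\beta^2\|Az\|^2+\|sz-z^k\|_H^2$$

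is at least $2\beta$ times the objective of (8) at $sz$, with equality at $s=1$. Since $z$ minimizes that objective, $\varphi(s)\ge\varphi(1)$ on $[0,1]$, and so $\varphi'(1)\le0$. Together with (5), this gives

$$2\beta f(z)+2\beta\langle\lambda^k,Az\rangle+2\beta^2\|Az\|^2+2\|z\|_H^2\le2\langle z^k,Hz\rangle\le\|z^k\|_{M_k}^2+\|z\|_{M_k}^2.\tag{13}$$

By (10) and the definition of $M_k$,

$$2\beta\langle\lambda^k,Az\rangle=\frac{\|\lambda^{k+1}\|^2-\|\lambda^k\|^2}\gamma-\gamma\beta^2\|Az\|^2,\qquad2\|z\|_H^2=2\|z\|_{M_k}^2-4\delta\|Az\|^2.$$

Thus (13) says that $2\beta f(z)+\big((2-\gamma)\beta^2-4\delta\big)\|Az\|^2$ is at most the right side of (12). Finally, $(2-\gamma)\beta^2-4\delta\ge c\beta$ because $\beta\ge1$. □

We now state the main result in the original coordinates. Put

$$C=\|z^0-x^*\|_{D_0}^2+(1-\alpha)\|Az^0-b\|^2+\frac1\gamma\|\lambda^0-\lambda^*\|^2,\qquad\Delta_t=\sum_{k=1}^t\|z^k-x^*\|_{D_k-D_{k-1}}^2.$$

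**Theorem 3.1** *Let $(x^*,\lambda^*)$ be a KKT point of Problem (1), and let the iterates be produced by Algorithm 3.1 under Assumption 3.1. Then, for every $t\ge0$,*

$$\Phi(x^{t+1})\le\frac{2(C+\Delta_t)}{(t+2)^2}.\tag{14}$$

*If $\Delta_t\le0$, and in particular if $D_{k+1}\preceq D_k$ for all $k\ge0$, then the estimate of [7, Theorem 3.1] holds:*

$$\begin{aligned}&f(x^{t+1})-f(x^*)+\langle A^\top\lambda^*,x^{t+1}-x^*\rangle+\frac{4\alpha-2-\gamma}2\|Ax^{t+1}-b\|^2\\&\qquad\le\frac2{(t+2)^2}\Big(\|z^0-x^*\|_{D_0}^2+(1-\alpha)\|Az^0-b\|^2\Big)+\frac2{\gamma(t+2)^2}\|\lambda^0-\lambda^*\|^2.\end{aligned}\tag{15}$$

*Proof* Assume (11). By (7) and (9), $\beta_k^2x^{k+1}-\beta_{k-1}^2x^k=\beta_kz^{k+1}$. Therefore

$$\beta_t^2x^{t+1}=\sum_{k=0}^t\beta_kz^{k+1},\qquad\beta_t^2=\sum_{k=0}^t\beta_k.\tag{16}$$

Apply Jensen's inequality and sum (12), using $M_k-M_{k-1}=D_k-D_{k-1}$ and $M_t\succeq0$:

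$$2\beta_t^2\Phi(x^{t+1})\le\sum_{k=0}^t2\beta_k\Phi(z^{k+1})\le C+\Delta_t-\frac1\gamma\|\lambda^{t+1}\|^2.\tag{17}$$

Since $\Phi\ge0$ and $\beta_t\ge(t+2)/2$, this proves (14), and (15) follows. □

**Remark 3.2** The proof in [7] passes through three lemmas, and the following parts of it are no longer needed.

- The three-point expansion in the metric $G_k$ and the separate lemma that repairs it [7, Lemma 3.3] are replaced by the last inequality in (13).
- The recursion for $f(x^k)$, which is carried through [7, (20)–(27)], and the separate averaging estimate for the residual, quoted there from [5], are replaced by one application of Jensen's inequality to $\Phi$.
- The auxiliary multiplier $\tilde\lambda^k$ disappears, as does the conversion of squared residuals into squared multiplier increments and back.

Inequality (15) alone bounds $\|Ax^{t+1}-b\|$ only by $\mathcal O(1/t)$. The last term of (17) improves this, through the known device of controlling feasibility by bounded multipliers (see, e.g., [10]).

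**Corollary 3.1** *Under the hypotheses of Theorem 3.1, if $\Delta_t\le0$, then*

$$\|Ax^{t+1}-b\|\le\frac{8\sqrt{C/\gamma}}{(t+2)^2},\qquad|f(x^{t+1})-f(x^*)|\le\frac{2C+8\|\lambda^*\|\sqrt{C/\gamma}}{(t+2)^2}.$$

*Proof* We work in the original coordinates. By (17) and the definition of $C$, both $\lambda^{t+1}$ and $\lambda^0$ lie within $\sqrt{\gamma C}$ of $\lambda^*$. By (10) and (16),

$$\lambda^{t+1}-\lambda^0=\gamma\beta_t^2(Ax^{t+1}-b),$$

which gives the first bound. The second follows from the first, from (14), and from $0\le f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle\le\Phi(x)$. □

## 4 A counterexample from compressive sensing

The term $\Delta_t$ is the one omitted in the summation leading to [7, (27)]. We show that it cannot be deleted, even for the model and the proximal matrices of the experiments in [7, Problem 4.2].

**Problem 4.1** In (2), take $n=2$, $A=(1,1)$, $b=2$ and any $\mu\ge\frac12$. A KKT point is $x^*=(1,1)^\top$, $\lambda^*=-1-1/\mu$. The choice $\tau_k=4\beta_k\|A^\top A\|$ made in [7] corresponds to

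$$G_k=8I_2-A^\top A,\qquad D_k=\beta_k^2(8I_2-A^\top A)+\delta A^\top A\succeq0,$$

so Assumption 3.1 holds for every admissible $\alpha$ and $\gamma$. Put $d=(1,-1)^\top$, so that $Ad=0$, and start from $x^0=z^0=x^*+d$ and $\lambda^0=\lambda^*$.

We claim that $\lambda^k=\lambda^*$ and $z^k=x^*+v_kd$, where

$$v_0=1,\qquad v_{k+1}=\frac{8\mu\beta_k}{8\mu\beta_k+1}\,v_k.$$

Suppose that this holds at step $k$. For $0<v<1$, the point $x^*+vd$ has positive coordinates, and the gradient of the objective in (8) there is $\big(v/\mu+8\beta_k(v-v_k)\big)d$. It vanishes at $v=v_{k+1}\in(0,1)$. The objective is strongly convex, so $z^{k+1}=x^*+v_{k+1}d$. This point is feasible, so $\lambda^{k+1}=\lambda^*$, which proves the claim.

By (7), $8\mu\beta_k\ge2k+4$. Consequently

$$\frac{v_{k+1}^2}{v_k^2}\ge\Big(\frac{2k+4}{2k+5}\Big)^2\ge\frac{2k+3}{2k+5},\qquad\text{and hence}\qquad v_{t+1}^2\ge\frac3{2t+5}.$$

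The sequence $v_k$ decreases, so (16) gives $x^{t+1}=x^*+\bar vd$ with $v_{t+1}\le\bar v<1$. It follows that

$$\Phi(x^{t+1})=\frac{\bar v^2}\mu\ge\frac3{\mu(2t+5)}.$$

Thus (15) fails for all large $t$, and Assumption 3.1 alone yields no $\mathcal O(1/t^2)$ bound.

**Remark 4.1** In [7], $D_k\succeq0$ is required only for $k\ge1$. For a nonincreasing sequence this already implies $D_0\succeq0$. In general the case $k=0$ cannot be left out. If $D_0$ in Problem 4.1 is changed to $-I_2/(2\mu)$, the first subproblem remains strongly convex, but the right side of (15) becomes negative.

## 5 Conclusions

For nonincreasing semidefinite matrices $D_k$, and given a KKT point and solvable subproblems, the estimate of Sun and Liu follows from one scalar derivative, one Cauchy–Schwarz estimate and one application of Jensen's inequality. Its constants and its ranges of $\alpha$ and $\gamma$ are unchanged. For general semidefinite $D_k$, the same proof gives the bound with the extra term $\Delta_t$. Problem 4.1 shows that the $\mathcal O(1/t^2)$ rate can then fail, even for the linearized version of PALM-IPR applied to compressive sensing.
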